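# Density-Matrix Spectral Embeddings of Low-Rank Tables: The Exact Exponent of Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The entrywise square root of a nonnegative table defines a density matrix whose leading eigenvectors embed categorical data. Its rank is at most the number of classes, which says little when classes are numerous. We show that the rank $r$ of the table controls the decay of the spectrum, and we find the exponent. For $r\ge9$ and tables of any size, the spectral mass beyond the first $j$ eigenvalues is at most $j^{-2/(\sqrt r-1)+o(1)}$. When $r$ is a perfect square, this rate is attained by tables of transition probabilities between complex pure states. The worst-case embedding dimension at accuracy $\varepsilon$ is then $\varepsilon^{-(\sqrt r-1)/2+o(1)}$, whereas a covering argument gives $\varepsilon^{-r}$. We also treat all fractional powers, and we determine the exponent of the tensor-train rank needed for the square root of a low-rank distribution of many variables.

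**Highlights**

- Spectral decay independent of the numbers of modalities and classes
- An exact exponent, with complex Born-rule tables as extremal examples
- A second-variation inequality for Schatten norms under diagonal scaling
- Matching exponents for amplitudes of many dependent variables

## 1. Introduction

Labeled categorical data are summarized by a nonnegative table $F\in\mathbb R^{d\times k}$, with one row per modality and one column per class. Often $d$ and $k$ are both large, while the class profiles are combinations of a few factors. The table then has small rank $r$, and correspondence analysis represents it exactly in $r-1$ dimensions [2].

Hellinger geometry offers an alternative to correspondence analysis [3]. Bosch-Romeu, Falcó and Rodríguez-Gallego [1] build a supervised embedding from the density matrix proportional to $\sqrt F\sqrt F^{\top}$, where the root is entrywise. They bound its rank by $k$, and they name other transforms and interactions between variables as open directions. Their analysis does not say how many eigenvectors are needed when $k$ is large. The difficulty is that the root destroys low rank: the table $(x-y)^2$ has rank at most three, while $|x-y|$ has full rank.

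This loss of exact rank is well known in the study of positive semidefinite rank, purifications and tensor networks [4, 5, 6]. The complexity of the corresponding factorization problems is studied in [7]. General approximation methods use coverings or polynomial expansions [5, 8]. For example, the normalized columns of $F$ have an $\ell_1$-net of radius $\varepsilon$ with at most $(3/\varepsilon)^r$ points. Since $\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1$, that many eigenvectors capture all but $\varepsilon$ of the spectral mass. We know of no earlier bound whose exponent, as $\varepsilon\to0$, is sublinear in $r$.

We prove that the exponent is at most $(\sqrt r-1)/2$ for $r\ge9$, with equality when $r$ is a perfect square. The proof takes a table that maximizes a Schatten norm of $\sqrt F$ and computes the second variation under rescaling of rows and columns. It then tests this variation against the table's own correspondence-analysis matrix.

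The square root of the rank also appears in Lovett's bound for the log-rank problem [9], and in its extensions to real and to nonnegative matrices [10, 11]. Those results find one large, nearly rank-one submatrix. From that literature we borrow the idea of measuring a rank-$r$ test matrix in a trace-type norm. Testing a second variation at an extremizer is a familiar route to sharp inequalities, as in Frank and Lieb [12]. Squared inner products were used as hard instances for classical simulation by Montanaro [13].

### 1.1. Contributions

- **The exact exponent.** Theorem 2.3 determines the worst-case spectral decay, up to logarithmic factors, for every square rank $r\ge9$.
- **Other transforms and polynomial constants.** Theorem 2.4 gives decay with an exponent of order $1/\sqrt r$ for every fractional power. Its constant is polynomial in $r$.
- **Uniformity and stability.** One subspace approximates all classes at once, and the empirical embedding needs no spectral gap (Corollary 7.1).
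- **Interactions.** For distributions of $q$ variables with square sequential rank $r\ge9$, the amplitude has worst-case approximate sequential rank $q^{(\sqrt r-1)/2+o(1)}$ (Theorem 7.2).

### 1.2. Paper organization

Section 2 states the main results. Section 3 proves the variational inequality, and Section 4 deduces the upper bound. Section 5 constructs the extremal tables. Section 6 treats other powers. Section 7 gives the consequences for embeddings and for many variables.

## 2. Tables, Density Operators and Main Results

**Notation 2.1 (Norms and entrywise operations).** The operations $\sqrt F$, $F^{\circ\alpha}$, $e^{-F}$, $F+a$ and $F\circ G$ are entrywise. We write $\langle F,G\rangle=\sum F_{xy}G_{xy}$ and $D_a=\operatorname{diag}(a)$. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of the singular values $s_1\ge s_2\ge\cdots$. In particular, $\|A\|_2$ is the Frobenius norm. For weight vectors $\mu,\nu$, put
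$$\|A\|_{p;\mu,\nu}=\|D_\mu^{1/2}AD_\nu^{1/2}\|_p.$$
The squared Frobenius distance from $A$ to the matrices of rank at most $j$ is $e_j(A)=\sum_{i>j}s_i^2$.

We use the standard properties of Schatten norms [14]. If $2/p=1+\beta$ with $0\le\beta\le1$, then
$$\|A\|_p\le(\operatorname{rank}A)^{\beta/2}\|A\|_2,\qquad e_j(A)\le j^{-\beta}\|A\|_p^2.\tag{1}$$
The first inequality is Hölder's. The second follows from $e_j\le s_j^{2-p}\|A\|_p^p$ and $js_j^p\le\|A\|_p^p$.

**Definition 2.2 (Density operator and spectral tail).** A *table* is a nonzero nonnegative matrix. It is *normalized* if its entries sum to one. Its density operator is
$$\rho_F=\frac{\sqrt F\sqrt F^{\top}}{\sum_{x,y}F_{xy}},$$
with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. For $0<\alpha<1$, define
$$\tau_j^{(\alpha)}(F)=\frac{e_j(F^{\circ\alpha})}{\|F^{\circ\alpha}\|_2^2},\qquad \tau_j(F)=\tau_j^{(1/2)}(F)=\sum_{i>j}\sigma_i.$$
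Let $\bar\tau_j(r)$ be the supremum of $\tau_j(F)$ over tables of all sizes with rank at most $r$.

Rescaling columns does not increase rank. The definition therefore covers both the count-based and the class-normalized operators of [1].

**Theorem 2.3 (Exact exponent).** *Let $r\ge9$. For every $j\ge1$,*
$$\bar\tau_j(r)\le 8\,(14r\log 3j)^{7\sqrt r}\;j^{-2/(\sqrt r-1)}.\tag{2}$$
*If $r$ is a perfect square, there is $c_r>0$ such that, for every $j\ge1$,*
$$\bar\tau_j(r)\ge c_r\,j^{-2/(\sqrt r-1)}.\tag{3}$$
*In that case the least $j$ with $\bar\tau_j(r)\le\varepsilon$ is $\varepsilon^{-(\sqrt r-1)/2+o(1)}$ as $\varepsilon\to0$.*

**Theorem 2.4 (Other powers, polynomial constants).** *Let $0<\alpha<1$ and $\theta=\min(\alpha,1-\alpha)$. Every table of rank at most $r$ satisfies*
$$\tau_j^{(\alpha)}(F)\le16\,r^3\,j^{-\theta/(32\sqrt r)}\qquad(j\ge1).$$
*For $r\ge4$, no bound $C_{r,\alpha}\,j^{-\beta}$ holds for all such tables if $\beta>(1+2\alpha)/(\lfloor\sqrt r\rfloor-1)$.*

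**Definition 2.5 (Sequential rank).** Let $T(z_1,\dots,z_q)$ be an array. Its $i$-th *unfolding* is the matrix with rows $(z_1,\dots,z_i)$ and columns $(z_{i+1},\dots,z_q)$. The *sequential rank*, or tensor-train rank, of $T$ is the largest rank of an unfolding.

## 3. A Second-Variation Inequality

Fix $0<\delta<1/2$ and put $p=2(1-\delta)$. Let $M$ be a real matrix with $\|M\|_p=1$ and singular value decomposition $M=\sum_i s_i\xi_i\chi_i^\top$, where all $s_i>0$. Define
$$\Omega=\sum_i s_i^{p-1}\xi_i\chi_i^\top,\qquad \omega=\Omega\circ M.$$
The matrix $\Omega$ has dual Schatten norm one. Hence
$$\langle\Omega,M\rangle=1,\qquad \langle\Omega,A\rangle\le\|A\|_p\quad\text{for every }A.\tag{4}$$

**Lemma 3.1 (Extremality under diagonal scaling).** *Let $\pi$ be a normalized table with positive row sums $\mu$ and column sums $\nu$. Suppose that*
$$\|D_a^{1/2}MD_b^{1/2}\|_p^2\le a^\top\pi b\qquad\text{for all positive vectors }a,b.\tag{5}$$
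*Then every real matrix $H$ satisfies*
$$\langle\pi-(1-\delta)\omega,\;H\rangle\le\delta\,\|H\|_{1;\mu,\nu}.$$

*Proof.* Take real vectors $U,V$, and set $a=\mathbf 1+zU$ and $b=\mathbf 1+zV$ for small real $z$.

*Step 1: expansion.* Let $\Sigma=\operatorname{diag}(s_i)$. Define symmetric matrices by $\widehat U_{il}=\xi_i^\top D_U\xi_l$ and $\widehat V_{il}=\chi_i^\top D_V\chi_l$. The nonzero squared singular values of $M_z=D_a^{1/2}MD_b^{1/2}$ are the eigenvalues of
$$\Sigma(I+z\widehat U)\Sigma(I+z\widehat V)=\Sigma^2+zE+z^2\Sigma\widehat U\Sigma\widehat V,\qquad E_{il}=s_i(s_l\widehat U_{il}+s_i\widehat V_{il}).$$

Let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $f$ be holomorphic near its spectrum. For any small $Z$, symmetric or not, the Daleckii–Krein formula [15, Ch. 3] gives
$$\operatorname{tr}f(\Lambda+Z)=\operatorname{tr}f(\Lambda)+\sum_if'(\lambda_i)Z_{ii}+\frac12\sum_{i,l}\frac{f'(\lambda_i)-f'(\lambda_l)}{\lambda_i-\lambda_l}Z_{il}Z_{li}+O(\|Z\|^3).$$
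Quotients with equal arguments are read as limits.

The row sums of $\omega$ are $\sum_is_i^p\xi_i(x)^2$, and its column sums are $\sum_is_i^p\chi_i(y)^2$. Also,
$$U^\top\omega V=\sum_{i,l}s_i^{p-1}s_l\widehat U_{il}\widehat V_{il}.$$
Taking $f(\lambda)=\lambda^{1-\delta}$, we obtain
$$\|M_z\|_p^p=1+(1-\delta)\Big[z\sum_{x,y}\omega_{xy}(U_x+V_y)+z^2\big(U^\top\omega V-\mathcal R\big)\Big]+O(z^3),\tag{6}$$
where
$$\mathcal R=\frac12\sum_{i,l}\psi_{il}E_{il}E_{li},\qquad \psi_{il}=\frac{s_l^{-2\delta}-s_i^{-2\delta}}{s_i^2-s_l^2}>0.$$

*Step 2: the remainder.* We claim that
$$\mathcal R\le\frac\delta2\sum_{x,y}\omega_{xy}(U_x+V_y)^2.\tag{7}$$
Bessel's inequality gives $\sum_{x,y}\omega_{xy}U_x^2\ge\sum_{i,l}s_i^p\widehat U_{il}^2$, and likewise for $V$. Write $u=\widehat U_{il}$ and $v=\widehat V_{il}$. After symmetrizing in $i$ and $l$, it suffices to prove
$$\psi_{il}\,s_is_l(s_lu+s_iv)(s_iu+s_lv)\le\frac\delta2\Big[(s_i^p+s_l^p)(u^2+v^2)+2(s_i^{p-1}s_l+s_l^{p-1}s_i)uv\Big].$$
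Both sides are quadratic forms invariant under $u\leftrightarrow v$. We therefore need only check $(u,v)=(1,-1)$ and $(1,1)$.

At $(1,-1)$, the left side is nonpositive. The right side is $\delta(s_i^{p-1}-s_l^{p-1})(s_i-s_l)$, which is nonnegative because $p>1$.

At $(1,1)$, use homogeneity and symmetry to take $s_i=e^t$ and $s_l=e^{-t}$ with $t\ge0$. Equality holds at $t=0$. For $t>0$ we have $\psi_{il}=\sinh(2\delta t)/\sinh 2t$, and the inequality becomes
$$\sinh 2\delta t\le2\delta\sinh t\,\cosh\big((1-2\delta)t\big)=\delta\sinh\big(2(1-\delta)t\big)+\delta\sinh2\delta t.$$
This is equivalent to
$$\frac{\sinh2\delta t}{\delta}\le\frac{\sinh\big(2(1-\delta)t\big)}{1-\delta}.$$
It holds because $\delta\le1-\delta$ and $\sinh(s)/s$ increases for $s>0$. This proves (7).

*Step 3: comparison.* By (5) and the concavity of $\lambda^{1-\delta}$,
$$\|M_z\|_p^p\le1+(1-\delta)\big[z(\mu^\top U+\nu^\top V)+z^2U^\top\pi V\big].$$
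Compare this with (6). Since $z$ has either sign, the linear terms agree. Thus $\omega$ has row sums $\mu$ and column sums $\nu$. The quadratic terms and (7) now give
$$U^\top\big((1-\delta)\omega-\pi\big)V\le\frac\delta2\Big(\sum_x\mu_xU_x^2+\sum_y\nu_yV_y^2\Big).$$
As $U,V$ are arbitrary, $D_\mu^{-1/2}(\pi-(1-\delta)\omega)D_\nu^{-1/2}$ has operator norm at most $\delta$. Duality between the operator and trace norms finishes the proof. ∎

## 4. The Upper Bound on the Spectrum

**Proposition 4.1 (Schatten bound below the critical exponent).** *Let $r\ge9$ and $0<\kappa<1$. Put*
$$\delta_*=\frac2{\sqrt r+1},\qquad\delta=(1-\kappa)\delta_*,\qquad p=2(1-\delta).$$
*Every normalized table $F$ of rank at most $r$ satisfies $\|\sqrt F\|_p^2\le(14r/\kappa)^{7\sqrt r}$.*

*Proof.* Since $r\ge9$, we have $\delta<\delta_*\le1/2$. Set $\eta=\kappa/7$ and $B=2r/\eta=14r/\kappa$.

*Step 1: an extremal table.* Fix the size $d\times k$. The normalized tables of rank at most $r$ form a compact set, so $\|\sqrt F\|_p$ attains a maximum $S$ on it. By homogeneity, every table $F'$ of rank at most $r$ and of at most this size satisfies
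$$\|\sqrt{F'}\|_p^2\le S^2\sum_{x,y}F'_{xy}.\tag{8}$$
Let $F$ be a maximizer, with its zero rows and columns deleted, and let $\mu,\nu$ be its row and column sums. Applying (8) to $D_aFD_b$ shows that (5) holds with $M=\sqrt F/S$ and $\pi=F$.

*Step 2: a bounded test matrix.* Put $L=D_\mu^{-1}FD_\nu^{-1}$. By Cauchy–Schwarz, the correspondence-analysis matrix $D_\mu^{-1/2}FD_\nu^{-1/2}$ has operator norm at most one. Let $f_i,g_i$ be its singular vectors for the nonzero singular values, and set
$$\ell_x=\frac1{\mu_x}\sum_if_i(x)^2,\qquad \ell'_y=\frac1{\nu_y}\sum_ig_i(y)^2.$$
Then $L_{xy}\le\sqrt{\ell_x\ell'_y}$, and both $\mu^\top\ell$ and $\nu^\top\ell'$ are at most $r$.

Let $J$ be the indicator matrix of $\{\ell_x\le r/\eta\}\times\{\ell'_y\le r/\eta\}$, and put $H=J\circ L$. Then
$$\operatorname{rank}H\le r,\qquad 0\le H\le r/\eta,\qquad\langle F,J\rangle\ge1-2\eta,$$
where the last bound follows from Markov's inequality.

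*Step 3: testing the second variation.* Let $t_1\ge\dots\ge t_r\ge0$ be the singular values of $D_\mu^{1/2}HD_\nu^{1/2}$, padded with zeros if necessary. Testing against the unit vectors $\sqrt\mu$ and $\sqrt\nu$ gives $t_1\ge1-2\eta$. Moreover, $\langle F,H\rangle=\sum_it_i^2$. Lemma 3.1 yields
$$(1-\delta)\langle\omega,H\rangle\ge\sum_{i=1}^rt_i(t_i-\delta)\ge1-\delta-4\eta-\frac{(r-1)\delta^2}4.$$
Here we used $t(t-\delta)\ge1-\delta+(2-\delta)(t-1)$ for $t_1$, and $t(t-\delta)\ge-\delta^2/4$ for the other terms.

The function $\delta\mapsto1-\delta-(r-1)\delta^2/4$ is concave, equals one at zero, and vanishes at $\delta_*$. Its value at $(1-\kappa)\delta_*$ is therefore at least $\kappa=7\eta$. Hence $\langle\omega,H\rangle\ge3\eta$. Since $\langle\omega,H\rangle=\langle\Omega,M\circ H\rangle$, inequality (4) gives
$$3\eta S\le\|J\circ L^{\circ3/2}\|_{p;\mu,\nu}.\tag{9}$$

*Step 4: removing the singularity.* Entry by entry,
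$$L^{\circ3/2}=(L+\eta)^{\circ3/2}-\frac32\int_0^\eta\sqrt{L+a}\,da.$$
The table $F+a\mu\nu^\top=F(I+a\mathbf 1\nu^\top)$ still has rank at most $r$, and its total mass is $1+a$. By (8),
$$\|J\circ\sqrt{L+a}\|_{p;\mu,\nu}\le\|\sqrt{F+a\mu\nu^\top}\|_p\le\sqrt{1+a}\,S.$$
The integral term thus contributes at most $2\eta S$ to (9), which leaves
$$\eta S\le\|J\circ(L+\eta)^{\circ3/2}\|_{p;\mu,\nu}.\tag{10}$$

*Step 5: the analytic part.* Put $G=1-(L+\eta)/B$. Since $L\nu=\mathbf 1$, the columns of $G$ lie in the column space of $L$. Counting monomials gives $\operatorname{rank}G^{\circ t}\le(t+1)^{r-1}$ for integers $t\ge0$.

On the support of $J$ we have $0\le G\le1-\eta/B$. The binomial series there reads
$$(L+\eta)^{\circ3/2}=B^{3/2}\sum_{t\ge0}c_tG^{\circ t},\qquad\sum_{t\ge0}|c_t|=3.$$
Write $\beta=2/p-1=\delta/(1-\delta)\le2/(\sqrt r-1)$ and $m=\sqrt r+1$, so that $(r-1)\beta/2\le m$. By (1),
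$$\|J\circ G^{\circ t}\|_{p;\mu,\nu}\le(t+1)^me^{-t\eta/B}\le(mB/\eta)^m\le B^{2m}.$$
Insert this in (10). Using $3/\eta\le B$ and $\sqrt r\ge3$, we obtain $S\le B^{2\sqrt r+9/2}\le B^{7\sqrt r/2}$. ∎

*Proof of (2).* Take $\kappa=1/\log3j$. The map $\delta\mapsto\delta/(1-\delta)$ is $4$-Lipschitz on $[0,1/2]$, so
$$\beta\ge\frac2{\sqrt r-1}-2\kappa.$$
Since $j^{2\kappa}\le e^2<8$, the bound follows from (1) and Proposition 4.1. ∎

## 5. Extremal Tables from the Born Rule

The extremal tables have entries $|\langle u,v\rangle|^2$ with $u,v\in\mathbb C^n$. In this section, constants depend only on $n$ and $\alpha$.

**Proposition 5.1 (Born-rule tables).** *Let $n\ge2$ and $0<\alpha<1$. For every $j\ge1$ there is an integer table $F$ of rank at most $n^2$ with*
$$\tau_j^{(\alpha)}(F)\ge c\,j^{-(1+2\alpha)/(n-1)}.$$
*Its rows and columns are indexed by binary strings of length $O(\log3j)$. As an array in the row digits followed by the column digits, it has sequential rank at most $n^2$.*

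*Proof. Step 1: the continuous spectrum.* We use the following classical facts about $\mathbb{CP}^{n-1}$ with its invariant probability measure (see [16]). Its $L^2$ space is an orthogonal sum of spaces $\mathcal H_t$, $t\ge0$, with
$$\dim(\mathcal H_0\oplus\dots\oplus\mathcal H_t)=\binom{n+t-1}{t}^2.$$
A kernel $f(|\langle u,v\rangle|^2)$ on unit vectors acts on $\mathcal H_t$ as the scalar
$$\lambda_t=(n-1)\int_0^1f(s)R_t(s)(1-s)^{n-2}\,ds.$$
Here $R_t$ is the degree-$t$ orthogonal polynomial for the weight $(1-s)^{n-2}$, normalized by $R_t(1)=1$. Rodrigues' formula is
$$(1-s)^{n-2}R_t(s)=\frac{(-1)^t\,\Gamma(n-1)}{\Gamma(n-1+t)}\,\frac{d^t}{ds^t}\big[s^t(1-s)^{t+n-2}\big].$$

Let $\mathcal K$ be the operator with $f(s)=s^\alpha$. Integrating by parts $t$ times, with vanishing boundary terms, gives
$$\lambda_t=\frac{\Gamma(n)\,\Gamma(\alpha+1)\;\alpha(\alpha-1)\cdots(\alpha-t+1)}{\Gamma(\alpha+n+t)}.$$
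Since $\alpha$ is not an integer, $|\lambda_t|\asymp(t+1)^{-n-2\alpha}$.

Choose $T\asymp j^{1/(2n-2)}$ with $\binom{n+T-1}{T}^2\ge2j$. At least $2j$ singular values of $\mathcal K$ are then at least $cT^{-n-2\alpha}$. Therefore
$$e_j(\mathcal K)\ge c\,j\,T^{-2n-4\alpha}\ge c'j^{-(1+2\alpha)/(n-1)}.$$

*Step 2: affine coordinates.* For $1\le a\le n$, let
$$Q_a=\{u\in\mathbb C^n:\ u_a=1,\ \operatorname{Re}u_i,\operatorname{Im}u_i\in[-1,1]\text{ for }i\ne a\},$$
with normalized Lebesgue measure. Let $\mathcal K_{ab}$ have kernel $|\langle u,v\rangle|^{2\alpha}$ on $Q_a\times Q_b$.

Partition $\mathbb{CP}^{n-1}$ according to the coordinate of largest modulus. The $a$-th piece is parametrized by a subset of $Q_a$, on which the invariant measure has bounded density. Thus $\mathcal K$ splits into $n^2$ blocks. Up to unitary equivalence, block $(a,b)$ is $\mathcal K_{ab}$ multiplied on both sides by bounded functions.

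Approximating each block with rank $j$ gives $e_{n^2j}(\mathcal K)\le C\sum_{a,b}e_j(\mathcal K_{ab})$. Some pair $(a,b)$ therefore satisfies
$$e_j(\mathcal K_{ab})\ge c\,j^{-(1+2\alpha)/(n-1)}.$$

*Step 3: discretization.* Round each free real coordinate down to the grid $-1+\sum_{s=1}^{\ell}2^{1-s}z_s$, with $z_s\in\{0,1\}$. The kernel changes uniformly by at most $C2^{-\alpha\ell}$. The function $\sqrt{e_j}$ is $1$-Lipschitz in Hilbert–Schmidt norm, so a choice $\ell=O(\log3j)$ preserves the last bound up to a constant.

Let $F_{uv}=|\langle u,v\rangle|^2$ on the two grids. The rounded kernel is bounded by a constant, and its nonzero singular values are proportional to those of $F^{\circ\alpha}$. This gives the bound on $\tau_j^{(\alpha)}(F)$. The entries are rational, so a multiple of $F$ is an integer table.

*Step 4: ranks.* Cut the string of digits within or at the end of the digits of $u$. Write $u=u'+u''$, where $u'$ depends on the digits before the cut, $u''$ on those after it, and $u'_a=1$, $u''_a=0$. Then
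$$\langle u,v\rangle=\sum_{i\ne a}u'_i\,\overline{v_i}+1\cdot\big(\overline{v_a}+\langle u'',v\rangle\big).$$
This has rank at most $n$ across the cut, so its squared modulus has rank at most $n^2$. A cut within the digits of $v$ is symmetric. ∎

Taking $\alpha=1/2$ and $n=\sqrt r$ proves (3) and completes Theorem 2.3. Taking $n=\lfloor\sqrt r\rfloor$ proves the last assertion of Theorem 2.4.

**Remark 5.2 (The role of nonnegativity).** Take $\alpha=1/4$ above. For the complex matrix $A_{uv}=\langle u,v\rangle$, of rank at most $n$, the relative tail of $\sqrt{|A|}$ is at least $c\,j^{-3/(2n-2)}$. Without nonnegativity, the decay exponent can thus be of order $1/\operatorname{rank}A$.

## 6. Other Powers and Polynomial Constants

Fractional powers are superpositions of the functions $1-e^{-ts}$. We apply Lemma 3.1 to these functions.

**Proposition 6.1 (Entrywise exponentials).** *Let $H\ge0$ have rank at most $r$, and let $2/p=1+\beta$ with $\beta=1/(32\sqrt r)$. For all probability vectors $\mu,\nu$,*
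$$\|1-e^{-H}\|_{p;\mu,\nu}^2\le8\,\|H\|_{2;\mu,\nu}.$$

*Proof.* Put $\delta=1-p/2$, so that $\delta\le\beta$.

*Step 1: extremal weights.* Maximize
$$\frac{\|1-e^{-tH}\|_{p;\mu,\nu}^2}{t\,\|H\|_{2;\mu,\nu}}$$
over probability vectors $\mu,\nu$ and $t\in[0,1]$. The ratio is at most $\min(d,k)$ times its denominator, so it extends continuously by zero and attains its maximum. We may assume that the maximum is positive.

At a maximizer, delete the rows and columns of weight zero and replace $H$ by $tH$. Define
$$K=1-e^{-H},\qquad S=\|K\|_{p;\mu,\nu},\qquad h=\|H\|_{2;\mu,\nu},\qquad M=D_\mu^{1/2}KD_\nu^{1/2}/S.$$
It suffices to prove $S^2\le8h$.

Put $\pi^0=\mu\nu^\top$, $\pi^1=\pi^0\circ H^{\circ2}/h^2$ and $\pi=(\pi^0+\pi^1)/2$. For nonnegative $a,b$, maximality over the weights gives
$$\|D_a^{1/2}MD_b^{1/2}\|_p^2\le\sqrt{(a^\top\pi^0b)(a^\top\pi^1b)}\le a^\top\pi b.\tag{11}$$

*Step 2: the marginals of $\pi$.* Write them as $\mu'_x=w_x\mu_x$ and $\nu'_y=w'_y\nu_y$. For $s\ge4$, let $X_s=\{x:w_x>s\}$ and $u=\mu'(X_s)$. The rows in $X_s$ have $\pi^0$-mass at most $u/s$ and $\pi^1$-mass at most $2u$.

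For positive semidefinite $A,A'$, Rotfel'd's inequality states that $\operatorname{tr}(A+A')^{p/2}\le\operatorname{tr}A^{p/2}+\operatorname{tr}A'^{\,p/2}$ [14, Ch. IV]. Split $M^\top M$ according to the rows in $X_s$ and its complement. With (11), this gives
$$1\le\big(u\sqrt{2/s}\big)^{p/2}+(1-u)^{p/2}\le\big(u\sqrt{2/s}\big)^{p/2}+1-\tfrac p2u.$$
Hence $u^\delta\le\frac2p(2/s)^{p/4}\le(4/s)^{p/4}$. Since $\delta\le1/32$, it follows that $u\le(4/s)^4$. Therefore
$$\sum_x\mu'_xw_x^2\le16+\int_4^\infty2s\,(4/s)^4\,ds=32.$$
The same bound holds for $w'$. By $\pi^1\le2\pi$ and Cauchy–Schwarz,
$$\|H\|_{2;\mu',\nu'}^2=h^2\sum_{x,y}\pi^1_{xy}w_xw'_y\le64h^2.$$

*Step 3: testing the second variation.* Since $H\ge0$, Jensen's inequality gives
$$\langle\pi,H\rangle\ge\frac{\langle\pi^0,H^{\circ3}\rangle}{2h^2}\ge\frac h2.$$
Lemma 3.1 and Step 2 give $\langle\pi-(1-\delta)\omega,H\rangle\le8\delta\sqrt r\,h\le h/4$. Thus $\langle\omega,H\rangle\ge h/4$.

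*Step 4: variation of the scale.* For $0\le t\le1$, maximality and (4) imply
$$\big\langle\Omega,\;D_\mu^{1/2}(1-e^{-tH})D_\nu^{1/2}\big\rangle\le\sqrt t\,S,$$
with equality at $t=1$. The derivative of the left side at $t=1$ is therefore at least $S/2$. The derivative of $1-e^{-tH}$ there is $H-H\circ K$. Using (4) and (1), we get
$$S\big(\tfrac12+\langle\omega,H\rangle\big)\le\|H\|_{p;\mu,\nu}\le r^{\beta/2}h\le2h.$$
Finally, $\frac12+\frac h4\ge\sqrt{h/2}$, so $S^2\le8h$. ∎

*Proof of the upper bound in Theorem 2.4.* Delete zero rows and columns, and scale $F$ so that $\|F^{\circ\alpha}\|_2=1$. We may assume that its rank is exactly $r$.

We first choose weights by Auerbach's construction. Among the vectors $f$ in the column space with $\sum_x|f(x)|^{2\alpha}=1$, choose a basis $f_1,\dots,f_r$ of maximal absolute determinant. By Cramer's rule, every such $f$ has coefficients of modulus at most one in this basis. Put
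$$\mu_x=\frac1r\sum_i|f_i(x)|^{2\alpha},\qquad\nu_y=\sum_xF_{xy}^{2\alpha},\qquad L_{xy}=\frac{F_{xy}}{(\mu_x\nu_y)^{1/(2\alpha)}}.$$
The coefficient bound, applied to the normalized columns, gives $L_{xy}^{2\alpha}\le r^{1+2\alpha}\le r^3$. Thus $h=\|L\|_{2;\mu,\nu}$ satisfies $h^{2\alpha}\le r^3$. Also, $F^{\circ\alpha}=D_\mu^{1/2}L^{\circ\alpha}D_\nu^{1/2}$.

Let $2/p_\theta=1+\theta/(32\sqrt r)$. Interpolate by Hölder's inequality between Proposition 6.1 and the bound $\|1-e^{-tL}\|_{2;\mu,\nu}\le\min(1,th)$. This gives
$$\|1-e^{-tL}\|_{p_\theta;\mu,\nu}\le8^{1/4}\min\big\{(th)^{\theta/2},(th)^{1-\theta/2}\big\}.$$
Now integrate, using
$$s^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-ts})\,t^{-1-\alpha}\,dt.$$
Since $\Gamma\ge0.88$ on $[1,2]$,
$$\|F^{\circ\alpha}\|_{p_\theta}\le\frac{8^{1/4}\alpha}{\Gamma(1-\alpha)}\Big(\frac2{1-\alpha}+\frac2\alpha\Big)h^\alpha=\frac{2\cdot8^{1/4}}{\Gamma(2-\alpha)}\,h^\alpha\le4r^{3/2}.$$
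The second inequality in (1) completes the proof. ∎

## 7. Consequences for Spectral Embeddings

### 7.1. Uniformity over classes and stability

**Corollary 7.1.**

*(a) Suppose that the class profiles $p_1,\dots,p_k$ span a space of dimension at most $r$. There is an orthogonal projector $Q$ of rank at most $2j$ such that*
$$\|(I-Q)\sqrt{p_y}\|_2^2\le2\bar\tau_j(r)\qquad\text{for every }y.$$
*In particular, $Q$ preserves every affinity $\langle\sqrt{p_y},\sqrt{p_{y'}}\rangle$ to within $2\bar\tau_j(r)$.*

*(b) Let $F$ and $\widehat F$ be normalized tables with $\operatorname{rank}F\le r$. The projector $\widehat Q$ onto $j$ leading eigenvectors of $\rho_{\widehat F}$ satisfies*
$$\|(I-\widehat Q)\sqrt F\|_2\le\sqrt{\bar\tau_j(r)}+2\,\big\|\sqrt{\widehat F}-\sqrt F\big\|_2.$$

*Proof.* (a) For each probability vector $w$, the table with columns $w_yp_y$ has rank at most $r$. Hence some $\Pi$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le j$ satisfies
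$$\sum_yw_y\sqrt{p_y}^{\top}(I-\Pi)\sqrt{p_y}\le\bar\tau_j(r).$$
By the minimax theorem, one such $\Pi$ works for all $w$. Let $Q$ project onto its eigenspaces with eigenvalue at least $1/2$. Then $\operatorname{rank}Q\le2j$ and $I-Q\preceq2(I-\Pi)$. The statement about affinities follows by Cauchy–Schwarz.

(b) Put $\Delta=\|\sqrt{\widehat F}-\sqrt F\|_2$. The left side is at most $e_j(\sqrt{\widehat F})^{1/2}+\Delta$, which is at most $e_j(\sqrt F)^{1/2}+2\Delta$. ∎

### 7.2. Many dependent variables

To retain interactions, one takes the square root of the joint distribution $P$ of all $q$ variables. A natural model is that $P$ has sequential rank at most $r$. This includes hidden Markov models with $r$ states.

**Theorem 7.2 (Amplitudes of many variables).** *Fix $r\ge9$ and $0<\varepsilon<1$. Let $b(q)$ be the least integer with the following property: for every distribution $P$ of $q$ categorical variables with sequential rank at most $r$, some array $T$ of sequential rank at most $b(q)$ satisfies $\|\sqrt P-T\|_2^2\le\varepsilon$. Then*
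$$b(q)\le q^{(\sqrt r-1)/2+o(1)}\qquad(q\to\infty).$$
*If $r$ is a perfect square, equality holds, even when all variables are binary.*

*Proof.* We use the following theorem of Oseledets [17, Thm. 2.2]. If the unfoldings of an array are $A_1,\dots,A_{q-1}$, then some array of sequential rank at most $j$ approximates it with squared error at most $\sum_ie_j(A_i)$. For $\sqrt P$, this error is at most $q\,\bar\tau_j(r)$. The upper bound follows from (2).

For the lower bound, let $r=n^2$ and $j=\lfloor(q/\log^2q)^{(n-1)/2}\rfloor$. Normalize the table $F$ of Proposition 5.1, with $\alpha=1/2$. It is a distribution of $O(\log q)$ binary variables, and
$$\tau:=\tau_j(F)\ge c\,\frac{\log^2q}q.$$
Let $P$ consist of $m\ge c'q/\log q$ consecutive independent copies of $F$, followed by constant variables. A cut passes through at most one copy, so $P$ has sequential rank at most $r$.

Let $T$ have sequential rank at most $j$. Fix a value $z$ of all variables after the first copy. The resulting slice $T_z$ is a matrix of rank at most $j$, so
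$$\langle\sqrt F,T_z\rangle^2\le(1-\tau)\|T_z\|_2^2.$$
The array $T'(z)=\langle\sqrt F,T_z\rangle$ therefore satisfies $\|T'\|_2^2\le(1-\tau)\|T\|_2^2$. The rows of its unfoldings are linear combinations of rows of unfoldings of $T$, so its sequential rank is still at most $j$.

Repeating this for all $m$ copies gives $\langle\sqrt P,T\rangle^2\le(1-\tau)^m\|T\|_2^2$. Hence
$$\|\sqrt P-T\|_2^2\ge1-(1-\tau)^m.$$
The right side tends to one, so $b(q)>j$ for large $q$. ∎

## 8. Discussion and Limitations

The exponent is exact for square ranks $r\ge9$. For other $r\ge9$, the exponent of $1/\varepsilon$ in the embedding dimension lies between $(\lfloor\sqrt r\rfloor-1)/2$ and $(\sqrt r-1)/2$, a gap of less than $1/2$. The restriction $r\ge9$ comes from the condition $p>1$ in Lemma 3.1.

The constant in (2) is large, so Theorem 2.3 describes fixed rank and high accuracy. Theorem 2.4 gives dimension $(2r/\varepsilon)^{O(\sqrt r)}$ for all parameters. We have no matching lower bound for a single table when $\varepsilon$ is fixed and $r$ grows.

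The lower bounds concern the nonnegative square root used in [1]. They do not apply when phases may be chosen freely, since a Born-rule table is the squared modulus of a matrix of rank at most $\sqrt r$. Nor are they claimed for tables of small nonnegative rank or for hidden Markov models.

## 9. Conclusions and Future Work

The spectrum of the density operator of a low-rank table decays at a rate that does not depend on the number of classes or modalities. Nonnegativity reduces the exponent in the embedding dimension from order $r$ to $(\sqrt r-1)/2$, and complex Born-rule tables show that this value is best possible for square $r\ge9$.

It remains to decide whether the logarithm in (2) can be removed, to find the exact exponent for nonsquare ranks and for other powers, and to determine the dependence on $r$ at fixed accuracy.
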